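# A short proof of Barvinok's bounds for linear k-matroid intersection and matroid k-parity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $k$, and consider matroids of rank $r$ represented over the rationals by integral matrices. Barvinok proved that the k-Matroid Intersection Problem on $n$ elements and the Matroid k-Parity Problem with $n$ blocks can be solved deterministically with $O(r^{2k}(4^{rk}+n))$ and $O(r^{2k+1}(4^r+n))$ arithmetic operations, respectively, on integers of polynomial size. We derive both bounds from one recurrence, obtained by multiplying two Laplace expansions, and save a factor of $r$ in the second bound. The proof uses no hyperdeterminants, exterior algebra, arithmetic circuits or Binet–Cauchy formula. For each fixed $k\ge 2$, a variant of the recurrence replaces the base 4 by a smaller constant, which is below $3.51$ for $k=3$.

*Keywords:* k-Matroid Intersection Problem; Matroid k-Parity Problem; Laplace expansion

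## 1. Introduction

In this paper we give a short proof of the main result of Barvinok [1]. It states that, for fixed $k$ and matroids represented over the rationals, k-matroid intersection and matroid k-parity can be decided with a number of arithmetic operations that is linear in the size of the ground set and singly exponential in the rank.

Barvinok's idea is to sum the squared determinants of all candidate solutions and to test whether the sum is positive. To evaluate the sum, he doubles the input and identifies the sum with the hyperdeterminant or, up to sign, the hyperpfaffian of a tensor. This takes two identities of Binet–Cauchy type. He then proves an expansion formula for each invariant and turns each formula into a dynamic program.

The simplest later proof known to us of a deterministic bound with base 4 is that of Brand and Pratt [3]. They show how to differentiate a linear combination of minors of a symbolic matrix, extend this by induction to differential operators given by skew arithmetic circuits, and encode the matroid problems by the Binet–Cauchy formula. Their bound for parity is stated as $4^r$ *times* a polynomial in the input size, whereas Barvinok's exponential term does not involve $n$. Brand, Dell and Husfeldt [2] compute similar sums of squares, for paths in graphs, in the exterior algebra of a doubled space. The method of representative families [6,9] gives base $2^{\omega}$, where $\omega$ is the exponent of matrix multiplication. Base 2 can be reached with randomization [5].

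We keep Barvinok's sum of squares and his dynamic programming over subsets of rows. Our observation is that the sum need not be identified with any other object. It is one entry of a table of inner products of vectors of minors, and this table inherits a recurrence directly from the Laplace expansion. Only the first level of the table refers to the input, which explains the additive dependence on $n$. The complete proof consists of one definition and one lemma (Section 3), followed by a count of operations and a standard reduction (Section 4). In Section 5, which the main proof does not need, we combine the recurrence with an idea of Koivisto [8] to lower the base. We know of no earlier deterministic bound with base below 4 for Problem 1.2 with $k\ge3$.

We now state the two problems. In both, $k\ge 1$ is fixed and $r,n\ge1$ are part of the input.

**(1.1) k-Matroid Intersection Problem.** The input consists of integral $r\times n$ matrices $A^1,\dots,A^k$. Is there a set $I$ of $r$ column indices such that the columns indexed by $I$ are linearly independent in each of the $k$ matrices?

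**(1.2) Matroid k-Parity Problem.** The input is an integral $r\times kn$ matrix $A=(B_1|\cdots|B_n)$, divided into *blocks* $B_j$ of $k$ columns each, where $r=km$ for an integer $m$. Are there $m$ distinct blocks that together form a nonsingular matrix?

We solve Problem 1.2 with $O(r^{2k}(4^r+n))$ operations and Problem 1.1 with $O(r^{2k}(4^{rk}+n))$ operations. As in [1], the algorithms are deterministic, operations are counted on a RAM with uniform cost, implied constants depend only on $k$, and every integer that occurs has bit size polynomial in that of the input. These statements contain Theorems 4.3.2 and 4.4.2 of [1].

**Notation.** We write $[1:r]=\{1,\dots,r\}$. For a matrix $X$ and a set $S$ of row indices, $X[S]$ is the submatrix formed by these rows in increasing order. If $P\subseteq S$ and the elements of $P$ occupy positions $i_1<\dots<i_p$ in the increasing list of $S$, we put
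$$\varepsilon(P,S)=(-1)^{(i_1-1)+\dots+(i_p-p)}.$$

## 2. Preliminaries. The Laplace expansion

Let $X$ and $Y$ be matrices with $r$ rows and with $p$ and $q$ columns, respectively. For $S\subseteq[1:r]$ with $|S|=p+q$, the classical Laplace expansion reads
$$\det\,(X|Y)[S]=\sum_{P\subseteq S,\ |P|=p}\varepsilon(P,S)\,\det X[P]\,\det Y[S\setminus P]. \tag{2.1}$$
It is obtained by grouping the terms of the determinant according to the set $P$ of rows that they use in the first $p$ columns. The sign appears because moving these rows to the top takes $(i_1-1)+\dots+(i_p-p)$ exchanges of adjacent rows.

## 3. Minors and their inner products

In this section we define the table and prove its recurrence. Let $B_1,\dots,B_n$ be the blocks of an instance of Problem 1.2.

**(3.1) Definition.** Let $1\le t\le m$. For a sequence $J=(j_1,\dots,j_t)\in[1:n]^t$, with repetitions allowed, and a set $S\subseteq[1:r]$ of size $kt$, put
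$$d(S,J)=\det\,(B_{j_1}|\cdots|B_{j_t})[S].$$
For sets $S,T\subseteq[1:r]$ of size $kt$, put
$$G(S,T)=\sum_{J\in[1:n]^t}d(S,J)\,d(T,J). \tag{3.1.1}$$
We call $G(S,T)$ an *entry of level* $t$.

**(3.2) Lemma.** *Let $|S|=|T|=kt$ and let $s$ be an integer with $0<s<t$. Then*
$$G(S,T)=\sum_{\substack{P\subseteq S,\ Q\subseteq T\\ |P|=|Q|=ks}}\varepsilon(P,S)\,\varepsilon(Q,T)\;G(P,Q)\;G(S\setminus P,\,T\setminus Q). \tag{3.2.1}$$

**Proof.** Write $J=(J',J'')$ with $J'\in[1:n]^s$ and $J''\in[1:n]^{t-s}$. Applying (2.1) to both factors, we get
$$d(S,J)\,d(T,J)=\sum_{P,Q}\varepsilon(P,S)\,\varepsilon(Q,T)\,\big[d(P,J')\,d(Q,J')\big]\,\big[d(S\setminus P,J'')\,d(T\setminus Q,J'')\big].$$
Now sum over $J'$ and $J''$, which vary independently. The first bracket sums to $G(P,Q)$ and the second to $G(S\setminus P,T\setminus Q)$. □

## 4. The algorithms

We treat parity first and then obtain intersection as a special case.

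**(4.1.1) Algorithm for Problem 1.2.** Compute all entries of level 1 from (3.1.1). For $t=2,\dots,m$, compute all entries of level $t$ from (3.2.1) with $s=1$. Answer "yes" if $G([1:r],[1:r])>0$, and "no" otherwise.

**(4.1.2) Theorem.** *For fixed $k$, Algorithm 4.1.1 decides Problem 1.2 with $O(r^{2k}(4^r+n))$ arithmetic operations on integers of bit size polynomial in the input size.*

**Proof.** By definition,
$$G([1:r],[1:r])=\sum_{j_1,\dots,j_m\in[1:n]}\big(\det\,(B_{j_1}|\cdots|B_{j_m})\big)^2.$$
This is positive exactly when one of the determinants is nonzero. The indices of a nonzero determinant are distinct, since a repeated block gives equal columns. Hence the answer is correct.

Level 1 has at most $r^{2k}$ entries. Each is a sum of $n$ products of two $k\times k$ determinants, so this level costs $O(r^{2k}n)$ operations. The other levels have at most $4^r$ entries in total, and each is a sum of at most $r^{2k}$ terms.

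Each such term costs $O(1)$ operations. Indeed, encode a set $S$ by the integer $\sum_{i\in S}2^{i-1}$ and address the table by pairs of codes. In $O(r2^r)$ operations we can tabulate the powers of 2, list the elements of every set, and group the sets by size. We then run through $P$ and $Q$ by their $2k$ positions in $S$ and $T$. These positions give both signs and all four codes in $O(1)$ operations. The total is therefore $O(r^{2k}(4^r+n))$.

Finally, let $L$ be the maximum of 1 and the absolute values of the entries of $A$. Then $|d(S,J)|\le r!\,L^r$, so $|G(S,T)|\le M$, where $M=n^m(r!\,L^r)^2$. Every product and partial sum in the computation of an entry has absolute value at most $r^{2k}M^2$. Thus all these numbers, as well as the addresses, have $O(r\log(2rnL))$ bits. □

For intersection we use the standard direct sum reduction (see, for example, [9]).

**(4.2.1) Algorithm for Problem 1.1.** Let $a^i_j$ be the $j$th column of $A^i$. For $j=1,\dots,n$, form the $kr\times k$ block
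$$B_j=\begin{pmatrix}a^1_j&&0\\&\ddots&\\0&&a^k_j\end{pmatrix}.$$
Run Algorithm 4.1.1 on $(B_1|\cdots|B_n)$.

**(4.2.2) Theorem.** *For fixed $k$, Algorithm 4.2.1 decides Problem 1.1 with $O(r^{2k}(4^{rk}+n))$ arithmetic operations on integers of bit size polynomial in the input size.*

**Proof.** Let $I\subseteq[1:n]$ have size $r$, and let $A^i_I$ consist of the columns of $A^i$ indexed by $I$. After a permutation of columns, the blocks $B_j$ with $j\in I$ form the block diagonal matrix $\operatorname{diag}(A^1_I,\dots,A^k_I)$. This matrix is nonsingular exactly when every $A^i_I$ is. Forming the blocks takes $O(rn)$ operations, and Theorem 4.1.2 with $kr$ in place of $r$ gives the stated bounds. □

This completes the proof of Barvinok's result. Since all integers have polynomial size, we also recover his polynomially solvable case.

**(4.3) Corollary.** *For fixed $k$ and $c>0$, the instances of Problems 1.1 and 1.2 with $r\le c\log n$ can be decided in polynomial time.*

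## 5. A faster algorithm

In this section we show that most of the table can be skipped. Koivisto [8] counts partitions into sets of bounded size by always covering the first uncovered element next. The same ordering can be imposed on one of the two determinants in (3.1.1).

**(5.1) Lemma.** *Let $|S|=|T|=kt$ with $t\ge2$. Then*
$$G(S,T)=t\sum_{\substack{P\subseteq S,\ Q\subseteq T\\ |P|=|Q|=k,\ \min S\in P}}\varepsilon(P,S)\,\varepsilon(Q,T)\;G(P,Q)\;G(S\setminus P,\,T\setminus Q). \tag{5.1.1}$$

**Proof.** In the matrix defining $d(S,J)$, replace by zeros the entries of row $\min S$ that lie outside the $i$th of its $t$ blocks. Call the resulting determinant $d_i(S,J)$. By linearity in that row,
$$d(S,J)=d_1(S,J)+\dots+d_t(S,J).$$
For $i>1$, let $J^*$ be obtained from $J$ by exchanging $j_1$ and $j_i$. Exchanging two blocks takes $k$ transpositions of columns, so $d_i(S,J)=(-1)^kd_1(S,J^*)$ and $d(T,J)=(-1)^kd(T,J^*)$. The signs cancel in the product. Since $J\mapsto J^*$ is a bijection of $[1:n]^t$, we obtain
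$$G(S,T)=t\sum_J d_1(S,J)\,d(T,J).$$
Expand $d_1(S,J)$ along its first block by (2.1). The terms with $\min S\in P$ are the same as for $d(S,J)$. The other terms vanish, because their second minor has a zero row. Multiplying by the expansion of $d(T,J)$ and summing over $J$ as in Lemma 3.2 gives (5.1.1). □

**(5.2) Theorem.** *Fix $k\ge2$, and let $\rho$ be the unique root of $\rho(\rho-1)^{k-1}=1$ in the interval $(1,2)$. Problems 1.2 and 1.1 can be decided deterministically with*
$$O\big(r^{2k}((2\rho)^r+n)\big)\quad\text{and}\quad O\big(r^{2k}((2\rho)^{rk}+n)\big)$$
*arithmetic operations, respectively, on integers of bit size polynomial in the input size.*

**Proof.** For $0\le u<m$, call a set $S$ of size $r-ku$ *admissible* if all its elements exceed $u$. The set $[1:r]$ is admissible. If $S$ is admissible, so is every set $S\setminus P$ in (5.1.1), since its elements exceed $\min S\ge u+1$. We may therefore compute level 1 as before and then use (5.1.1) to compute only the entries $G(S,T)$ with $S$ admissible.

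The number of admissible sets of size $r-ku$ is $\binom{r-u}{r-ku}=\binom{r-u}{(k-1)u}$. By the choice of $\rho$ and the binomial theorem,
$$\binom{r-u}{(k-1)u}\rho^{-u}=\binom{r-u}{(k-1)u}(\rho-1)^{(k-1)u}\le\rho^{\,r-u}.$$
Thus each of the at most $2^r$ sets $T$ is paired with at most $\rho^r$ sets $S$. The admissible sets can be listed in $O(r2^r)$ operations, and the unused cells of the table are never accessed. The cost per entry and the bit sizes are as in Theorem 4.1.2. This proves the first bound, and the reduction in (4.2.1) gives the second. □

For example, $2\rho<3.51$ when $k=3$, and $2\rho<3.64$ when $k=4$. The base tends to 4 as $k$ grows.

## 6. Remarks

First, we make the relation to earlier work precise. Up to sign, $G(S,T)/t!$ is the hyperpfaffian of a subtensor that occurs in Barvinok's parity algorithm. In the language of [2], $G(S,T)$ is, up to sign, a coefficient of the $t$th power of the sum of the lifted blocks. So Sections 3 and 4 compute essentially the same numbers as these methods. The simplification comes from taking (3.1.1) as their definition: their meaning then needs no proof, and their recurrence follows from (2.1) alone. Summing products along two copies of a linear recurrence is also a known device in testing the equivalence of weighted automata [4].

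Second, the freedom to choose $s$ in Lemma 3.2 lets us trade time for space, in the manner of Gurevich and Shelah [7]. Store only level 1, indexed by pairs of $k$-tuples of rows, and evaluate (3.2.1) recursively with $s=\lfloor t/2\rfloor$. The recursion has depth $h=\lceil\log_2m\rceil$. A call at depth $i$ has level at most $m/2^i+1$, so it makes at most $2\cdot4^{r/2^i+k}$ calls. The number of calls at any depth is therefore at most
$$4^{2r}(2\cdot4^k)^h\le16^r(2m)^{2k+1}.$$
Hence, for fixed $k$, Problem 1.2 can be decided deterministically in polynomial space with $O(16^r r^{O(k)}+r^{2k}n)$ operations.

Finally, Lemmas 3.2 and 5.1 hold over any commutative ring. The algorithms, however, use the fact that a sum of squares vanishes only if every term does. Like those of [1], they do not apply to representations over fields of positive characteristic.
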